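\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Stability Limits for Retuning a Model-Based Extended State Observer Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an observable single-input single-output discrete-time plant of order \(n\) with no invariant zeros from the disturbance to the output, the general model-based extended state observer (GMB-ESO) has all eigenvalues at one point \(\omega\in[0,1)\). It is deadbeat at \(\omega=0\) and smooths the noise at larger \(\omega\). This paper asks over what range \(\omega\) may be changed arbitrarily while the observer runs. The range \([0,b]\) is determined exactly for every order: the error dynamics is exponentially stable, uniformly over all schedules, if and only if \(b<\tau_n\). Here \(\tau_n=\tan(\pi/(2n+2))\) for \(n\geqslant5\), and \(\tau_1,\dots,\tau_4\) are explicit algebraic numbers that do not follow this formula. A general range \([a,b]\subset[0,1)\) has a common quadratic Lyapunov function if and only if \((b-a)/(1-ab)<\sin(\pi/(2n+2))\), which locates the stability limit of this ratio within a factor of two. Both conditions are unchanged if the eigenvalues move independently in the interval. Finally, a gain computed from the last \(n+1\) values of \(\omega\) is shown to be stable on every range \([0,b]\) with \(b<1\) and to keep the monotone error kernel of the fixed observer.
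\end{abstract}

\section{Introduction}
Much of the appeal of active disturbance rejection control \cite{han} comes from the way its extended state observer (ESO) is tuned. All eigenvalues are put at one point, so that a single parameter trades speed against noise \cite{gao}. Chen, Gao, Hu and Shao \cite{chen} described the effect of this parameter exactly for their discrete-time general model-based ESO (GMB-ESO). With the \(n+1\) eigenvalues at \(\omega=0\), it returns the total disturbance with a pure delay, as an unknown input observer (UIO) does. For any \(\omega\in[0,1)\), its error is the convolution of the disturbance increments with a kernel that depends on the plant only through \(n\) and is monotone in \(\omega\). The resulting error bound has been used in safety-critical control \cite{cbf}, and the observer has been extended to multivariable plants \cite{mimo}.

These facts suggest an obvious practice: run the observer as a UIO while the measurement is clean, and raise \(\omega\) when noise appears. By monotonicity, one would expect to do no worse than with the slowest setting used. This expectation is false. For the fourth-order actuator of \cite{chen}, alternating between \(\omega=0\) and \(\omega=0.33\) makes the observer unstable.

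That switching can destroy stability is well known \cite{survey}. Observers with a variable bandwidth therefore use a particular switching or adaptation law \cite{ahrens,sanfelice}, or gains obtained from time-varying systems theory \cite{pu}, and general frozen-time estimates restrict the rate of variation \cite{hill}. For unrestricted variation, the coefficient test of \cite{bauer} certifies \(0\leqslant\omega\leqslant b\) when \((1+b)^{n+1}<2\). Quadratic stability of \emph{two} companion matrices is decided by the circle criterion \cite{shorten}, and invariant polytopes can often give the exact growth rate of a given \emph{finite} family \cite{guglielmi}. The bandwidth parameterization, however, traces a curve of matrices, not a segment. To our knowledge, neither its stability limit nor its quadratic stability limit has been determined for general order.

Three questions are answered here. 1) Which ranges \([a,b]\) have a common quadratic Lyapunov function? The two endpoints decide, which gives a closed-form condition. 2) How far from the UIO setting may \(\omega\) range? The exact limit is found for every \(n\). A worst schedule is plain alternation for \(n\geqslant5\), but has period \(5\), \(3\), \(3\) and \(7\) for \(n=1,2,3,4\). 3) Can the restriction be removed? It can, by letting the gain depend on the last \(n+1\) values of \(\omega\).

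Section \ref{sec:setup} derives the error dynamics under retuning. Section \ref{sec:limits} answers the first two questions and gives a numerical example. Section \ref{sec:memory} answers the third, and Section \ref{sec:end} concludes.

\section{GMB-ESO with a Time-Varying Bandwidth}
\label{sec:setup}
As in \cite{chen}, the plant is
\begin{equation}\label{plant}
\begin{cases}
x(k+1)=A_0x(k)+B_0u(k)+E_0f(k)\\
y(k)=C_0x(k),
\end{cases}
\end{equation}
with \(x\in\mathbb{R}^n\), \(n\geqslant1\), and scalar input \(u\), output \(y\) and total disturbance \(f\). Two assumptions are in force throughout.

\begin{assumption}\label{as1}
The pair \((A_0,C_0)\) is observable.
\end{assumption}

\begin{assumption}\label{as2}
The channel from \(f\) to \(y\) has no invariant zeros.
\end{assumption}

Zeros from \(u\) to \(y\) are allowed, so the design with built-in zero dynamics in \cite[Sec.~IV]{chen} is covered. Put \(N=n+1\), \(X=[x^T,f]^T\), \(\Delta f(k)=f(k+1)-f(k)\), \(C=[C_0,0]\), and
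\[
A=\begin{bmatrix}A_0&E_0\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
E=\begin{bmatrix}0\\1\end{bmatrix}.
\]
By \cite[Lemmas 1 and 2]{chen}, \((A,C)\) is observable and
\begin{equation}\label{markov}
CA^jE=0\quad(0\leqslant j<n),\qquad CA^nE=m\neq0.
\end{equation}
The observer with a time-varying gain is
\begin{equation}\label{obs}
\hat X(k+1)=A\hat X(k)+Bu(k)+L(k)\big(y(k)-C\hat X(k)\big).
\end{equation}
Its last state is \(\hat f\), and its error \(e=X-\hat X\) satisfies
\[
e(k+1)=(A-L(k)C)e(k)+E\Delta f(k).
\]
Choosing \(L(k)\) is the same as choosing the monic polynomial \(p_k(z)=\det(zI-A+L(k)C)\). Indeed, Ackermann's formula gives \(L(k)=p_k(A)E/m\). Given a schedule \(\omega(k)\), the \emph{usual rule} is
\begin{equation}\label{usual}
p_k(z)=(z-\omega(k))^N.
\end{equation}
A smaller \(\omega\) means a higher bandwidth.

We identify \(\mathbb{R}^N\) with the real polynomials of degree at most \(n\). For a monic \(p\) of degree \(N\), let
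\[
F(p)g=zg \bmod p .
\]
In the basis \(z^n,\dots,z,1\), this is the observer companion matrix of \(p\), and it is affine in \(p\). The next lemma restates the coordinates of \cite{chen}. What matters here is that they do not depend on the gain.

\begin{lemma}\label{lem:coord}
There is a constant invertible matrix \(S\) such that \(S(A-L(k)C)S^{-1}=F(p_k)\) for every gain. The polynomial \(\varepsilon_k=Se(k)\) satisfies
\begin{equation}\label{err}
\varepsilon_{k+1}=F(p_k)\varepsilon_k+\Delta f(k),\quad f(k)-\hat f(k)=\varepsilon_k(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let \(p_A\) be the characteristic polynomial of \(A\). By observability, \(S\) can be chosen so that \(SAS^{-1}=F(p_A)\) and \(CS^{-1}g\) is \(m\) times the coefficient of \(z^n\) in \(g\). Output injection changes only the first column, which proves the first claim. By \eqref{markov}, \(SE\) is the constant polynomial \(1\). Since \(E^TA=E^T\) and \(E^TE=1\), the functional \(E^TS^{-1}\) has the value \(1\) on each of \(1,z,\dots,z^n\). Hence it is evaluation at \(z=1\).
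\end{IEEEproof}

If \(e(0)=0\), it follows that
\begin{equation}\label{kernel}
f(k)-\hat f(k)=\sum_{l=1}^{k}h_k(l)\Delta f(k-l),
\end{equation}
where \(h_k(l)=1\) for \(l\leqslant N\) and, for \(r\geqslant1\),
\begin{equation}\label{kernel2}
h_k(N+r)=\big(F(p_{k-1})\cdots F(p_{k-r})z^n\big)(1).
\end{equation}

Let \(0\leqslant a<b<1\). The range \([a,b]\) is called \emph{safe} if there are \(c>0\) and \(\gamma<1\) such that every product of \(k\) matrices \(F((z-\omega)^N)\), \(\omega\in[a,b]\), has norm at most \(c\gamma^k\). It is \emph{quadratically safe} if one matrix \(P\succ0\) satisfies \(F^TPF\prec P\) for all these matrices \(F\). A quadratically safe range is safe.

Two observations will be used repeatedly. First, let \(\mathcal{P}[a,b]\) be the set of monic polynomials of degree \(N\) with all roots in \([a,b]\). Each linear factor is a convex combination of \(z-a\) and \(z-b\). So each \(p\in\mathcal{P}[a,b]\) is a convex combination of
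\begin{equation}\label{qj}
q_j=(z-a)^{N-j}(z-b)^j,\qquad j=0,\dots,N.
\end{equation}

Second, both notions of safety are unchanged if \(F(p)\) is replaced by \(G(p)=F(p)^T\): products are reversed, and \(P\) is replaced by \(P^{-1}\). The matrix \(G(p)\) acts on linear functionals \(Y\) on the polynomials of degree at most \(n\). If \(Y\) is extended to degree \(N\) by requiring \(Y(p)=0\), then
\begin{equation}\label{dual}
(G(p)Y)(g)=Y(zg),\qquad \deg g\leqslant n.
\end{equation}

\section{Safe Ranges of the Usual Rule}
\label{sec:limits}
We first treat an arbitrary range by quadratic Lyapunov functions, and then find the exact limit for ranges that contain the UIO setting.

\subsection{An Arbitrary Range}
The relevant measure of the width of \([a,b]\) is
\[
\delta=\frac{b-a}{1-ab}.
\]
The map \(\zeta\mapsto(\zeta-b)/(\zeta-a)\) takes the unit circle to the circle that has the real segment from \(\frac{1-b}{1-a}\) to \(\frac{1+b}{1+a}\) as a diameter. The ratio of its radius to its center is \(\delta\). Therefore
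\begin{equation}\label{arg}
\Big\{\arg\frac{\zeta-b}{\zeta-a}:|\zeta|=1\Big\}=[-\arcsin\delta,\ \arcsin\delta].
\end{equation}

\begin{theorem}\label{thm:quad}
Let Assumptions \ref{as1} and \ref{as2} hold, and let \(0\leqslant a<b<1\).

(1) The range \([a,b]\) is quadratically safe if and only if \(\delta<\sin\frac{\pi}{2N}\). In that case, one quadratic Lyapunov function serves all \(F(p)\) with \(p\in\mathcal{P}[a,b]\).

(2) If \(\delta\geqslant\sin\frac{\pi}{N}\), the range \([a,b]\) is not safe.
\end{theorem}

\begin{IEEEproof}
Write \(G_j=G(q_j)\).

\emph{Sufficiency in (1).} It is enough to find a symmetric \(P\) with \(P-G_j^TPG_j\succ0\) for \(j=0,\dots,N\). Such a \(P\) is positive definite because \(G_0\) is Schur stable. Each \(G_j\) is then a strict contraction in the norm defined by \(P\), and so is every convex combination.

Suppose there is no such \(P\). The linear space of tuples \((P-G_j^TPG_j)_j\) then misses the open cone of positive definite tuples. By separation, there are \(Z_j\succeq0\), not all zero, with
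\[
\sum_jZ_j=\sum_jG_jZ_jG_j^T .
\]
Split the \(Z_j\) into rank-one terms \(Y_rY_r^T\), \(r=1,\dots,R\), with \(Y_r\neq0\) coming from \(Z_{j(r)}\). Extend \(Y_r\) to degree \(N\) by
\begin{equation}\label{vanish}
Y_r(q_{j(r)})=0,
\end{equation}
and put \(V(g)=(Y_1(g),\dots,Y_R(g))\). By \eqref{dual}, the identity for the \(Z_j\) says that, in the Euclidean norm,
\begin{equation}\label{iso}
\|V(zg)\|=\|V(g)\|,\qquad\deg g\leqslant n.
\end{equation}

Let \(V_j=V(q_j)\). These vectors are nonzero. Indeed, if \(|c|<1\) and \(V((z-c)g)=0\), then \eqref{iso} forces \(V(g)=0\). So \(V_j=0\) would give \(V(1)=0\), and then \(V=0\) by \eqref{iso}.

For \(j\leqslant n\), take \(g=(z-a)^{n-j}(z-b)^j\). Then
\[
V_j=V(zg)-aV(g),\qquad V_{j+1}=V(zg)-bV(g).
\]
By \eqref{iso}, the span of \(V(g)\) and \(V(zg)\) can be mapped into \(\mathbb{C}\), preserving angles, so that these two vectors become \(1\) and a point \(\zeta\) of the unit circle. Hence \eqref{arg} gives \(\angle(V_j,V_{j+1})\leqslant\arcsin\delta\). By the triangle inequality for angles,
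\begin{equation}\label{path1}
\angle(V_0,V_N)\leqslant N\arcsin\delta.
\end{equation}

Now form \(V_j'\) from \(V_j\) by changing the sign of coordinate \(r\) whenever \(j>j(r)\). Norms are unchanged. So are inner products of consecutive vectors, since the only terms that change sign are zero by \eqref{vanish}. Moreover, \(V_0'=V_0\) and \(V_N'=-V_N\), where \eqref{vanish} covers the coordinates with \(j(r)=N\). Thus
\begin{equation}\label{path2}
\angle(V_0,-V_N)\leqslant N\arcsin\delta.
\end{equation}
The left sides of \eqref{path1} and \eqref{path2} add up to \(\pi\). This contradicts \(\delta<\sin\frac{\pi}{2N}\).

\emph{Necessity in (1).} If \(\delta\geqslant\sin\frac{\pi}{2N}\), choose \(\zeta\) for which the argument in \eqref{arg} is \(\frac{\pi}{2N}\), and let \(Y(g)=g(\zeta)/q_0(\zeta)\). Then \(\im Y(q_0)=0\) and \(\re Y(q_N)=0\), so
\[
G_0\im Y=\im(\zeta Y),\qquad G_N\re Y=\re(\zeta Y).
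\]
A common quadratic Lyapunov function would give \((\zeta Y)^*P(\zeta Y)<Y^*PY\), which is impossible for \(|\zeta|=1\).

\emph{Part (2).} Choose \(\zeta\) for which the argument in \eqref{arg} is \(\frac{\pi}{N}\), and let \(Y_k(g)=\re(\zeta^kg(\zeta))\). Since \(q_N(\zeta)/q_0(\zeta)<0\), we have \(Y_k(q_0)Y_k(q_N)\leqslant0\). By continuity, some \(\omega_k\in[a,b]\) has \(Y_k((z-\omega_k)^N)=0\). Then \(G((z-\omega_k)^N)Y_k=Y_{k+1}\) for all \(k\), while \(Y_k(1)=\re\zeta^k\) does not tend to zero.
\end{IEEEproof}

\begin{remark}
The necessity in (1) is the circle criterion for the two endpoint matrices, and the separation step is standard \cite{shorten,survey}. The new point is that the endpoints decide for the whole family, although its affine hull has dimension \(N\).
\end{remark}

The similarity to \(F(p)\) uses only observability. Theorem \ref{thm:quad} therefore holds for any observable single-output pair, and it carries over to the continuous-time tuning of \cite{gao}.

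\begin{corollary}\label{cor}
Let \((A_c,C_c)\) be an observable single-output pair of order \(N\geqslant2\), and let \(H(\beta)=A_c-L_c(\beta)C_c\) have all eigenvalues at \(-\beta\). For \(0<\beta_1<\beta_2\), the systems \(\dot e=H(\beta)e\), \(\beta\in[\beta_1,\beta_2]\), have a common quadratic Lyapunov function if and only if
\[
\frac{\beta_2-\beta_1}{\beta_2+\beta_1}<\sin\frac{\pi}{2N}.
\]
For the third-order ESO, the condition is \(\beta_2<3\beta_1\).
\end{corollary}

\begin{IEEEproof}
The Cayley transform \(T(\beta)=2\beta_2(\beta_2I-H(\beta))^{-1}-I\) satisfies \(T^TPT\prec P\) exactly when \(H^TP+PH\prec0\). By the resolvent identity, \(T(\beta)=T(\beta_2)-L'(\beta)C'\) for some column \(L'(\beta)\), where \(C'=C_c(\beta_2I-H(\beta_2))^{-1}\). The pair \((T(\beta_2),C')\) is observable by the eigenvector test. All eigenvalues of \(T(\beta)\) equal \((\beta_2-\beta)/(\beta_2+\beta)\), so Theorem \ref{thm:quad} applies with \(a=0\).
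\end{IEEEproof}

\subsection{Ranges Containing the UIO Setting}
For \(a=0\), the gap left by Theorem \ref{thm:quad} can be closed. Define \(\tau_n\) by Table \ref{tab:tau}, where
\[
\lambda_2=\tfrac{7+3\sqrt5}{2},\quad \lambda_3=8+3\sqrt6,\quad \lambda_4=1315+14\sqrt{8815}.
\]
These are the larger roots of \(\lambda^2-7\lambda+1\), \(\lambda^2-16\lambda+10\) and \(\lambda^2-2630\lambda+1485\).

\begin{table}[htbp]
\caption{The stability limit and one period of a worst schedule}
\label{tab:tau}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cll}
\hline
\(n\) & \(\tau_n\) & schedule\\
\hline
1 & \(4^{-1/5}\approx0.75786\) & \(0,b,b,b,b\)\\
2 & \(\lambda_2^{-1/3}\approx0.52644\) & \(0,b,b\)\\
3 & \(\lambda_3^{-1/3}\approx0.40239\) & \(0,b,b\)\\
4 & \(\lambda_4^{-1/7}\approx0.32467\) & \(0,b,0,b,0,b,b\)\\
\(\geqslant5\) & \(\tan\frac{\pi}{2n+2}\) & \(0,b\)\\
\hline
\end{tabular}
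\end{table}

The problem will be reduced to two summation matrices acting on \(v=(v_0,\dots,v_n)\):
\[
(Dv)_j=\sum_{i<j}v_i,\qquad (Uv)_j=\sum_{i\geqslant j}v_i .
\]
Write \(\tau=\tau_n\), \(D_\tau=\tau D\) and \(U_\tau=\tau U\). The signs \(\leqslant\) and \(\geqslant\) between vectors or matrices are meant entrywise, and \(\mathbf{1}\) is the vector of ones.

\begin{lemma}\label{lem:words}
The products \(W\) of the matrices \(D_\tau\) and \(U_\tau\) form a bounded set. The product obtained from the schedule in Table \ref{tab:tau}, with \(D_\tau\) for \(0\) and \(U_\tau\) for \(b\), has the eigenvalue \(1\). If \(n\geqslant5\), then \((W\mathbf{1})_0<5/2\) for every \(W\).
\end{lemma}

\begin{IEEEproof}
\emph{Case \(n\geqslant5\).} For \(0\leqslant j\leqslant N\), define real numbers by \(\psi_j+\ii\phi_j=(1+\ii\tau)^j\). As \(\arg(1+\ii\tau)=\frac{\pi}{2N}\), they are nonnegative, and
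\[
\phi_0=\psi_N=0,\quad\psi_0=1,\quad\phi_N=\sigma:=(1+\tau^2)^{N/2}.
\]
They satisfy \(\phi_{j+1}-\phi_j=\tau\psi_j\) and \(\psi_{j+1}-\psi_j=-\tau\phi_j\), so both sequences are concave. Also \(\phi_j+\psi_j\geqslant|1+\ii\tau|^j\geqslant1\). Regard \(\phi,\psi\) as vectors indexed by \(0,\dots,n\). Summing the differences gives \(\tau\sum\phi_j=1\), \(\tau\sum\psi_j=\sigma\), and
\begin{equation}\label{four}
\begin{aligned}
D_\tau\psi&=\phi, & D_\tau\phi&=\mathbf{1}-\psi\leqslant\phi,\\
U_\tau\phi&=\psi, & U_\tau\psi&=\sigma\mathbf{1}-\phi=:\chi .
\end{aligned}
\end{equation}
In particular, \(D_\tau U_\tau\phi=\phi\). Let \(\xi=D_\tau\chi\), so that \(\xi_j=\sigma\tau j-1+\psi_j\). We claim that
\begin{equation}\label{three}
U_\tau\chi\leqslant\chi,\qquad U_\tau\xi\leqslant\psi,\qquad D_\tau\xi\leqslant\phi.
\end{equation}

Put \(s=N\tau\). Since \(N\geqslant6\), we have \(1<s\leqslant6\tan\frac{\pi}{12}<1.61\). Hence \(\sigma\leqslant e^{s^2/(2N)}\leqslant e^{1.3/N}<1.242\) and \(\sigma(1-\frac1N)\leqslant e^{0.3/N}<1.052\). It follows that
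\begin{align}
\tau\sum_j(\psi_j-\chi_j)&=1-\sigma(s-1)>0,\label{sum1}\\
\tau\sum_j\xi_j&=\sigma+\sigma\Big(1-\frac1N\Big)\frac{s^2}{2}-s\notag\\
&<1.242+0.526s^2-s<1.\label{sum2}
\end{align}
The last quadratic increases on \([1,1.61]\) and is below \(0.996\) at \(1.61\).

Call a vector \(g\) \emph{single-crossing} if, for some \(j_0\), \(g_j\leqslant0\) for \(j<j_0\) and \(g_j\geqslant0\) for \(j\geqslant j_0\). Then \(Dg\) is also single-crossing, because it starts at zero, falls, and then rises. If in addition \(\sum g_j\geqslant0\), then \(Ug\geqslant0\).

The sequence \(\psi_j+\phi_j-\sigma\) is concave and vanishes at \(j=N\). So \(\psi-\chi\) is single-crossing, and so is \(\phi-\xi=D_\tau(\psi-\chi)\). Both have positive sums, by \eqref{sum1} and \eqref{sum2}. Applying \(U_\tau\) gives the first two inequalities in \eqref{three}.

For the third, \(\xi\) is nondecreasing, so \(j\mapsto\tau\sum_{i<j}\xi_i\) is convex on \(0,\dots,N\). It is zero at \(j=0\), and less than \(1\leqslant\phi_N\) at \(j=N\). It therefore lies below the concave sequence \(\phi\).

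By \eqref{four} and \eqref{three}, each of \(D_\tau,U_\tau\) maps each of \(\phi,\psi,\chi,\xi\) to a vector bounded above by one of these four. The matrices are nonnegative, so the same holds for every product \(W\). Since \(\mathbf{1}\leqslant\phi+\psi\), the products are bounded, and \((W\mathbf{1})_0\leqslant2\sigma<5/2\).

\emph{Case \(n=1\).} Here \(D_\tau U_\tau^jD_\tau=j\tau^{j+1}D_\tau\) for \(j\geqslant0\). Since \(\frac34<\tau<\frac45\), the factor \(j\tau^{j+1}\) is largest at \(j=4\), where it equals \(1\). The powers of \(U_\tau\) are bounded, and both claims follow.

\emph{Cases \(n=2,3,4\).} The entries of \(D^2\) lie below the diagonal and are at most \(n-1\). As \((n-1)\tau<1\), we get \(D_\tau^2\leqslant D_\tau\). For \(l\geqslant i\) and \(j\geqslant1\), we have \((U^j)_{il}=\binom{l-i+j-1}{j-1}\), so \(U^{j+1}\leqslant(1+n/j)U^j\). Thus \(U_\tau^{j+1}\leqslant U_\tau^j\) for \(j\geqslant J\), where \(J=3\) for \(n=2,3\) and \(J=2\) for \(n=4\).

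The range of \(D\) lies in the subspace \(v_0=0\). It is therefore enough to bound the products of \(K_1,\dots,K_J\), where \(K_j\) is the restriction of \(D_\tau U_\tau^j\) to that subspace. In the coordinates \(v_1,\dots,v_n\), we have \(K_j=\tau^{j+1}M_j\). The matrices \(M_1,M_2,M_3\) are the leading \(n\times n\) blocks of
\[
\begin{bmatrix}1&1&1&1\\2&2&2&2\\2&3&3&3\\2&3&4&4\end{bmatrix},\
\begin{bmatrix}2&3&4&5\\3&5&7&9\\3&6&9&12\\3&6&10&14\end{bmatrix},\
\begin{bmatrix}3&6&10\\4&9&16\\4&10&19\end{bmatrix},
\]
the last being needed only for \(n\leqslant3\). For \(n=4\),
\[
M_1^2M_2=\begin{bmatrix}101&186&281&376\\202&372&562&752\\292&538&813&1088\\360&664&1004&1344\end{bmatrix}.
\]
With \(\kappa=(\lambda_4+2535)/1785\), define the positive vector
\[
w_0=\begin{cases}
\big(1,\frac{\lambda_2-2}{3}\big), & n=2,\\
\big(1,\frac{\lambda_3+10}{15},\frac{\lambda_3-5}{5}\big), & n=3,\\
(1,2,\kappa,4\kappa-8), & n=4.
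\end{cases}
\]
The quadratic equations for \(\lambda_n\) give the exact identities
\begin{equation}\label{cycle}
K_2w_0=w_0\ \ (n=2,3),\qquad K_1^2K_2w_0=w_0\ \ (n=4).
\end{equation}
This proves the claim about the eigenvalue.

Write \(v\sqsubseteq w\) if \(\sum_{i\geqslant l}v_i\leqslant\sum_{i\geqslant l}w_i\) for all \(l\). Each \(K_j\) applies \(U\) first, so it preserves this order. Table \ref{tab:check} defines further vectors \(w_1,w_2\) where they are needed, and lists every \(K_jw_i\) not covered by \eqref{cycle}. Each inequality between tail sums asserted there has a margin above \(0.003\), so rounding does not affect it. Hence every \(K_jw_i\) is bounded in this order by some \(w_l\). By induction, the same is true of the image of \(w_0\) under any product. As \(w_0\) is positive and the products are nonnegative, they are bounded.
\end{IEEEproof}

\begin{table}[htbp]
\caption{Vectors in the proof of Lemma \ref{lem:words}, to four decimals}
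\label{tab:check}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cllc}
\hline
\(n\) & vector & entries & \(\sqsubseteq\)\\
\hline
2 & \(w_0\) & 1, 1.6180 & \\
 & \(K_1w_0\) & 0.7256, 1.4511 & \(w_0\)\\
 & \(K_3w_0\) & 0.9761, 1.4257 & \(w_0\)\\
\hline
3 & \(w_0\) & 1, 1.6899, 2.0697 & \\
 & \(w_1=K_1w_0\) & 0.7707, 1.5413, 2.1500 & \\
 & \(K_3w_0\) & 0.8871, 1.3718, 1.5789 & \(w_0\)\\
 & \(K_1w_1\) & 0.7225, 1.4449, 2.0426 & \(w_0\)\\
 & \(K_2w_1\) & 0.9620, 1.6333, 2.0139 & \(w_0\)\\
 & \(K_3w_1\) & 0.8667, 1.3464, 1.5559 & \(w_0\)\\
\hline
4 & \(w_0\) & 1, 2, 2.8932, 3.5730 & \\
 & \(w_1=K_2w_0\) & 1.2813, 2.2386, 2.8720, 3.2156 & \\
 & \(w_2=K_1w_1\) & 1.0128, 2.0255, 2.9032, 3.5449 & \\
 & \(K_1w_0\) & 0.9979, 1.9957, 2.8882, 3.5698 & \(w_0\)\\
 & \(K_2w_1\) & 1.2610, 2.1932, 2.7966, 3.1150 & \(w_1\)\\
 & \(K_2w_2\) & 1.2814, 2.2381, 2.8701, 3.2121 & \(w_1\)\\
\hline
\end{tabular}
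\end{table}

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{as1} and \ref{as2} hold, and let \(0<b<1\).

(1) The range \([0,b]\) is safe if and only if \(b<\tau_n\). In that case, the error dynamics is exponentially stable uniformly over all sequences \(p_k\in\mathcal{P}[0,b]\).

(2) If \(n\geqslant5\), \(b<\tau_n\) and \(e(0)=0\), every such sequence gives
\[
|f(k)-\hat f(k)|\leqslant\Big(n+1+\frac{5b}{2(\tau_n-b)}\Big)\sup_j|\Delta f(j)|.
\]

(3) If \(b>\tau_n\) and the usual rule follows the periodic schedule in Table \ref{tab:tau}, then a single unit step in \(f\), suitably timed, makes \(\hat f\) unbounded even though \(e(0)=0\).
\end{theorem}

\begin{IEEEproof}
Describe a functional \(Y\) by the coordinates
\[
v_j=Y\big(z^{n-j}(z-b)^j\big),\qquad j=0,\dots,n.
\]
Write \(p\in\mathcal{P}[0,b]\) as a convex combination \(\sum_{j=0}^N\theta_jq_j\). Extend \(Y\) by \(Y(p)=0\), and put \(v_j^+=Y(q_j)\) for \(0\leqslant j\leqslant N\). By \eqref{dual}, \(v^+=(v_0^+,\dots,v_n^+)\) is the coordinate vector of \(G(p)Y\). The relations \(q_{j+1}-q_j=-bz^{n-j}(z-b)^j\) and \(Y(p)=0\) give
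\[
v_j^+=v_0^+-b\sum_{i<j}v_i,\qquad v_0^+=b\sum_{j=0}^N\theta_j\sum_{i<j}v_i .
\]
In these coordinates, therefore,
\begin{equation}\label{ends}
G(z^N)=-bD,\qquad G((z-b)^N)=bU.
\end{equation}

Suppose that \(v\geqslant0\) or \(v\leqslant0\). Every partial sum of \(v\) then lies between zero and the full sum. So \(v_0^+=\mu b\sum_iv_i\) for some \(\mu\in[0,1]\), which depends on \(v\) and \(p\). Consequently
\begin{equation}\label{convex}
v^+=\mu\,bUv+(1-\mu)(-bDv).
\end{equation}
Each of \(bUv\) and \(-bDv\) again has entries of one sign, so \eqref{convex} applies to each separately at the next step. By induction, any product of \(r\) matrices \(G(p)\) maps \(v\geqslant0\) to a convex combination of vectors
\begin{equation}\label{hull}
\pm(b/\tau)^r\,Wv,
\end{equation}
with \(W\) as in Lemma \ref{lem:words}. Taking the coordinate vectors for \(v\) proves uniform exponential stability for \(b<\tau\).

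Conversely, by \eqref{ends} and Lemma \ref{lem:words}, the transition matrix over one period of the tabulated schedule has an eigenvalue of modulus \((b/\tau)^T\), where \(T\) is the period. So the range is not safe for \(b\geqslant\tau\). This proves (1).

Evaluation at \(z=1\) has the coordinates \(v_j=(1-b)^j\in[0,1]\), and \(v_0=Y(z^n)\) for any \(Y\). So \eqref{kernel2}, \eqref{hull} and Lemma \ref{lem:words} give \(|h_k(N+r)|\leqslant\frac52(b/\tau)^r\). Summing in \eqref{kernel} proves (2).

For (3), let \(\Delta f(j)=1\) for one \(j\in\{0,\dots,n\}\), and \(\Delta f=0\) at all other times. Then \(\varepsilon_N=z^{n-j}\). These polynomials form a basis and the periodic system is unstable, so \(\varepsilon_k\) is unbounded for some \(j\). Let \(\nu_k\) be the coefficient of \(z^n\) in \(\varepsilon_k\). For \(k\geqslant N\),
\[
\varepsilon_{k+1}=z\varepsilon_k-\nu_kp_k=F(z^N)\varepsilon_k-\nu_k(p_k-z^N).
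\]
Since \(F(z^N)\) is nilpotent, \(\nu_k\) is unbounded. Setting \(z=1\) gives \(|\hat f(k+1)-\hat f(k)|\geqslant(1-b)^N|\nu_k|\), so \(\hat f\) is unbounded.
\end{IEEEproof}

\begin{remark}
In matrix terms, the joint spectral radius of the companion matrices of order \(n+1\) with all eigenvalues in \([0,b]\) is \(b/\tau_n\). For \(n=4\), the test of \cite{bauer} certifies values of \(b\) up to about \(0.1487\), and quadratic Lyapunov functions up to about \(0.3090\). The exact limit, about \(0.32467\), falls just short of \(\tan\frac{\pi}{10}\approx0.32492\).
\end{remark}

\begin{remark}
Theorem \ref{thm:exact} is a discrete relative of Schoenberg's theorem \cite{schoenberg} that an entire function of exponential type less than \(\pi/4\) vanishes identically if it and each of its derivatives have a zero in \([-1,1]\). The reduction to endpoints and the sine--cosine pair in \eqref{four} are modeled on that problem. The exceptional orders arise because \(U\) contains the diagonal, so that \(U_\tau\psi\leqslant\psi\) fails. The certificates in Table \ref{tab:check} are of the invariant polytope type \cite{guglielmi}.
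\end{remark}

\subsection{Numerical Illustration}
The series elastic actuator in \cite{chen} has \(n=4\), and by Lemma \ref{lem:coord} its other data do not affect \eqref{kernel}. Take \(b=0.4493\), which corresponds to \(40\) rad/s at the sample time of \(20\) ms used there. Let \(e(0)=0\), and let \(f\) make one unit step with \(\Delta f(0)=1\).

The first two rows of Table \ref{tab:step} are computed from \eqref{kernel2}. In the first, \(\omega(k)=b\) throughout. In the second, \(\omega(k)\) is lowered to zero at every even \(k\). Although the observer is never tuned more slowly than before, its error now grows by a factor of about \(1.9\) every two steps. The third row uses the same alternating schedule with the gain of the next section.

\begin{table}[htbp]
\caption{The error \(f(k)-\hat f(k)\) after a unit step}
\label{tab:step}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lrrrrrr}
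\hline
\(k\) & 6 & 8 & 10 & 12 & 14 & 16\\
\hline
constant & 0.949 & 0.682 & 0.377 & 0.173 & 0.069 & 0.025\\
alternating, \eqref{usual} & 0.949 & \(-1.195\) & 2.237 & \(-4.272\) & 8.169 & \(-15.620\)\\
alternating, \eqref{new} & 0.833 & 0.241 & 0.018 & 0 & 0 & 0\\
\hline
\end{tabular}
\end{table}

\section{GMB-ESO with a Memory of Its Bandwidth}
\label{sec:memory}
A gain that depends only on the current \(\omega(k)\), and agrees with \cite{chen} for constant schedules, must be the usual rule. To remove the limits above, we let the gain depend on past values as well. The tool is a time-varying change of coordinates, which is classical for eigenvalue assignment \cite{wolovich} and was used for a continuous-time ESO in \cite{pu}. The particular choice below is causal and preserves the error formula of \cite{chen}.

Set \(\omega(k)=\omega(0)\) for \(k<0\). In a new variable \(t\), define
\[
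\Pi_{k,j}(t)=\prod_{i=1}^{j}\big(\omega(k-i)+(1-\omega(k-i))t\big),\qquad\Pi_{k,0}=1.
\]
Let \(\Phi_k\) be the linear map with \(\Phi_kz^j=\Pi_{k,j}\) for \(0\leqslant j\leqslant N\). It preserves degrees, so there is a unique monic \(p_k\) of degree \(N\) with
\begin{equation}\label{new}
\Phi_{k+1}p_k\equiv0\pmod{t^N}.
\end{equation}
This is a triangular linear system that involves only \(\omega(k),\dots,\omega(k-n)\). For a constant schedule, \(\Phi_k\) is the substitution \(z=\omega+(1-\omega)t\), and \eqref{new} reduces to \eqref{usual}.

\begin{theorem}\label{thm:memory}
Let Assumptions \ref{as1} and \ref{as2} hold, let \(0\leqslant\omega(k)\leqslant b<1\), and use the gain \(L(k)=p_k(A)E/m\) with \(p_k\) from \eqref{new}.

(1) The error dynamics is exponentially stable uniformly over all such schedules.

(2) The kernel \(h_k(l)\) equals the probability of at most \(n\) successes in \(l-1\) independent trials with success probabilities \(1-\omega(k-1),\dots,1-\omega(k-l+1)\). Thus it lies in \([0,1]\) and is nondecreasing in each \(\omega(j)\). If \(e(0)=0\), then
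\begin{equation}\label{bound}
|f(k)-\hat f(k)|\leqslant\frac{n+1}{1-b}\,\sup_j|\Delta f(j)|.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By definition, \(\Phi_k1=1\), \((\Phi_kg)(1)=g(1)\), and
\[
\Phi_{k+1}(zg)=\big(\omega(k)+(1-\omega(k))t\big)\Phi_kg,\qquad\deg g\leqslant n.
\]
Let \(\eta_k=\Phi_k\varepsilon_k\), a polynomial of degree at most \(n\). By \eqref{err} and \eqref{new}, we have \(f(k)-\hat f(k)=\eta_k(1)\) and
\[
\eta_{k+1}\equiv\big(\omega(k)+(1-\omega(k))t\big)\eta_k+\Delta f(k)\pmod{t^N}.
\]
The transition from time \(k-r\) to time \(k\) is thus multiplication by \(\Pi_{k,r}\) modulo \(t^N\). Hence \(h_k(l)\) is the sum of the coefficients of \(1,t,\dots,t^n\) in \(\Pi_{k,l-1}\). This polynomial is the generating function of the number of successes, which gives the stated probability.

Lowering a success probability cannot make the event of at most \(n\) successes less likely, so \(h_k(l)\) is monotone. Therefore \(\sum_lh_k(l)\) is at most the mean waiting time for \(N\) successes of probability \(1-b\). That mean is \(N/(1-b)\), which proves \eqref{bound}.

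In the \(\ell^1\) norm of the coefficients, the transition over \(r\geqslant N\) steps has norm \(h_k(r+1)\leqslant\sum_{i=0}^n\binom ri b^{r-i}\). This decays exponentially. Finally, \(\Phi_k\) is triangular with entries in \([0,1]\) and diagonal entries at least \((1-b)^N\). So \(\Phi_k\) and \(\Phi_k^{-1}\) are uniformly bounded, and (1) follows.
\end{IEEEproof}

\begin{remark}
For a constant schedule, the kernel is the binomial sum of \cite[Thm.~2]{chen}. With \(\omega(k)=b\) and a ramp disturbance, the error tends to the right side of \eqref{bound}. So no rule that agrees with the usual one on constant schedules has a smaller worst-case bound over \([0,b]\).
\end{remark}

\section{Concluding Remarks}
\label{sec:end}
The monotone dependence of the GMB-ESO error on its bandwidth does not survive online retuning by the usual rule. Theorem \ref{thm:exact} gives the exact range that can be used together with the UIO setting, and this range shrinks like \(\pi/(2n)\) with the plant order. Theorem \ref{thm:quad} gives the exact quadratic stability limit for every range in \([0,1)\). Theorem \ref{thm:memory} shows that remembering \(n\) past values of the tuning parameter restores stability, monotonicity and the fixed-bandwidth error bound on any \([0,b]\) with \(b<1\).

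For \(a>0\), the exact safe range remains open: Theorem \ref{thm:quad} does not decide the case \(\sin\frac{\pi}{2N}\leqslant\delta<\sin\frac{\pi}{N}\). Also, the total disturbance has been treated as a given signal. When it depends on the plant state, closed-loop stability needs a further argument, for which \eqref{bound} supplies a gain that does not depend on the schedule.

\end{document}
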